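# Probabilistic Regret Bounds Can Need Linearly Many Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic regret bound stops Bayesian optimization once posterior draws indicate that a solution is $\epsilon$-optimal with probability $1-\delta$. Its guarantee is proved for exact draws, whereas implementations update a prior made of $m$ random Fourier features. We ask how large $m$ must be for the guarantee to survive. In each dimension $D\ge2$, and for fixed $\epsilon$, $\delta$ and positive noise, we construct a correctly specified Matérn-5/2 model with the following property. For every budget $T$, there is a query sequence on which the rule returns a bad point with probability at least 99% whenever $m_0\le m\le cT$, where $m_0$ and $c>0$ are constants. Conversely, $O(T)$ features, resampled for each draw, restore the guarantee for every policy, up to arbitrarily small slack in $\epsilon$ and $\delta$. Lastly, for the exponential kernel on an interval with exact observations, any fixed $m$ and any fixed policy with dense queries wrongly certify the best evaluated point with probability tending to one as $\epsilon\to0$.

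## 1 Introduction

Users of Bayesian optimization (BO) would like to know when a solution is good enough. Wilson (2024) proposed to answer this question by simulation: draw functions from the posterior, and stop when the solution is nearly optimal for almost all of them. If the model is right and the draws are exact, this *probabilistic regret bound* (PRB) returns an $\epsilon$-optimal point with probability at least $1-\delta$.

In practice, the draws are approximate. The prior is replaced by $m$ random features (Rahimi and Recht, 2007) and then conditioned on the data with the exact kernel. Wilson (2024, Section 3.1) leaves the resulting error open. Wang et al. (2026) also note this gap and turn to confidence bounds instead.

There are reasons to expect the error to be harmless. With freshly sampled features, the draws have exactly the right mean and covariance. The sampler was also designed to avoid the variance starvation of purely feature-based posteriors (Wang et al., 2018; Wilson et al., 2020). One might therefore hope that $m$ can be chosen from $\epsilon$, $\delta$ and the model alone.

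We show that it cannot. Specifically, we: i) prove that, for suitable Matérn-5/2 models in $D\ge2$ and worst-case queries, PRB fails with probability close to one until $m$ is proportional to the budget; ii) prove a matching upper bound for fresh features; and iii) exhibit a noise-free model on which every fixed policy with dense queries fails as $\epsilon\to0$.

Earlier analyses do not settle this question. The error bounds of Wilson et al. (2020, 2021) contain constants that depend on the query locations. Stephenson et al. (2022) show that order $T^2\log T$ features approximate the law of $T$ noisy observations in total variation. Closest to our rates, Avron et al. (2017) show that, up to a logarithm, $T/\gamma^2$ features spectrally approximate a kernel matrix with ridge $\gamma^2$, and that this is tight for the Gaussian kernel. Their lower bound concerns relative error in the worst linear combination of observations. It does not imply a wrong decision at fixed accuracy, for a fixed kernel on a fixed domain.

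Section 2 fixes notation and Section 3 explains the construction. Section 4 states the results, which are proved in Appendix A.

## 2 Background

We maximize $f\sim\mathcal{GP}(0,k)$ on $\mathcal X=[0,1]^D$ and write $f^*=\sup f$. Queries $\mathbf X_t=(x_1,\dots,x_t)$ give observations $\mathbf y_t$ with independent $\mathcal N(0,\gamma^2)$ noise. Put $\mathbf\Lambda=k(\mathbf X_t,\mathbf X_t)+\gamma^2\mathbf I$ and $\mathbf a_t(x)=\mathbf\Lambda^{-1}k(\mathbf X_t,x)$. The posterior moments are
$$\mu_t(x)=\mathbf a_t(x)^\top\mathbf y_t,\qquad k_t(x,x')=k(x,x')-\mathbf a_t(x)^\top\mathbf\Lambda\,\mathbf a_t(x').$$
When $\gamma=0$, repeated queries are discarded. A Matérn-5/2 kernel with variance $\sigma^2$ and coordinatewise lengthscales $\boldsymbol\ell$ is
$$k(x,x')=\sigma^2\kappa(|(x-x')/\boldsymbol\ell|),\qquad \kappa(r)=(1+r+r^2/3)e^{-r}.$$

Take independent frequencies $\omega_i$ from the normalized spectral density of $k$, phases $b_i\sim\mathrm{Unif}[0,2\pi]$, weights $w_i\sim\mathcal N(0,1)$ and noise $\mathbf e\sim\mathcal N(0,\gamma^2\mathbf I)$. Approximate prior and posterior draws are
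$$\hat f(x)=\sigma\sqrt{2/m}\sum_{i=1}^m w_i\cos(\omega_i^\top x+b_i),\qquad \tilde f_t=\hat f+\mathbf a_t^\top\big[\mathbf y_t-\hat f(\mathbf X_t)-\mathbf e\big].$$
The features $(\omega_i,b_i)$ are *fresh* if they are resampled for each draw, and *shared* if they are sampled once per step or once per run. The simulated probability that $s$ is $\epsilon$-optimal is
$$\tilde\Psi_t(s)=\mathbb P\big(\sup\tilde f_t-\tilde f_t(s)\le\epsilon\ \big|\ \text{data and any shared features}\big).$$

## 3 Method

This section defines the queries behind the lower bound and explains informally why they work. We rescale so that $\sigma$ and all lengthscales equal one. The queries lie in a rectangle $\mathcal P=[0,L]\times[-L',L']$ with coordinates $(p,q)$. We call $[0,L]\times\{0\}$ the *axis*. The set $Q$ is either empty or a block $[0,L_0]\times[-L',L']$ with $0<L_0<L$.

### 3.1 How to hide uncertainty from the sampler

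For a large integer $n$, the *zigzag design* queries each point
$$z_j=\big(j/n,\ (-1)^jn^{-3}\big),\qquad 0\le j\le Ln,$$
exactly $\lceil\gamma^2n^5\rceil$ times, and each point of $Q\cap n^{-1}\mathbb Z^2$ once. It uses $t_n\sim L\gamma^2n^6$ evaluations.

Local averages of the observations reveal $f$ on the axis. Alternating averages, multiplied by $n^3$, measure the slope of $f$ across the axis. They also pick up oscillations of $f$ along the axis at frequencies near odd multiples of $\pi n$. These bands have spectral mass of order $n^{-6}$, so after amplification they contribute an error of constant variance.

The exact posterior accounts for this error. A typical draw with $m\ll n^6$ features has no frequency in these bands and omits it. The sampler's overall covariance is correct only because of rare, very large draws.

The underlying limit is an instance of the "strange term" of homogenization theory (Cioranescu and Murat, 1982). Its closest relative is the limit found by Arrieta and Lamberti (2017) for plates with critically oscillating boundaries.

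### 3.2 How to turn lost variance into a wrong decision

Let the rectangle be long, and let $Q$ cover a small fraction of it. The true maximizer rarely lies in $Q$. Almost everywhere outside $Q$, however, a typical simulated function has smaller marginal variance than $f$. On a long domain, even a small loss of variance makes the highest peaks much less frequent. Simulated functions therefore peak inside $Q$, where $f$ is known, and PRB certifies the best point of $Q$.

## 4 Analysis

Fix $\delta\in(0,1)$, positive tolerances with $\delta_{\rm mod}+\delta_{\rm est}\le\delta$, and a schedule with $\sum_t\delta^t_{\rm est}\le\delta_{\rm est}$. We isolate the feature approximation by assuming the following.

**A1.** The data come from the model, and $k$ and $\gamma$ are known. Queries depend only on past observations and on randomness independent of $f$, the noise and the simulation.

**A2.** The candidate $s_t$ is a measurably chosen maximizer of $\mu_t$, either over $\mathcal X$ or over $\mathbf X_t$. We call the second choice *in-sample*.

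**A3.** At each step, a Monte Carlo test decides whether $\tilde\Psi_t(s_t)\ge1-\delta_{\rm mod}$, and errs with probability at most $\delta^t_{\rm est}$. BO returns $s_\tau$, where $\tau$ is the time of the first positive decision.

A3 is the guarantee of the sequential test of Wilson (2024) when each draw is maximized exactly. Results hold for both fresh and shared features unless stated otherwise.

**Proposition 1.** *Assume A1–A3. Let $D\ge2$, $\gamma>0$, $0<\epsilon\le\epsilon'$ and $\eta\in(0,1)$. There exist a Matérn-5/2 kernel, constants $c,m_0>0$, and for every $T$ a deterministic dense query sequence, such that*
$$m_0\le m\le cT\quad\Longrightarrow\quad\mathbb P\big(\tau\le T,\ f^*-f(s_\tau)>\epsilon'\big)\ge1-\eta.$$

*Proof sketch.* Under the zigzag design, $k_t(x,\cdot)$ splits into a fixed function and an oscillating remainder. The remainder carries constant variance, but its effect on a draw is $O(\sqrt m\,n^{-3})$ in probability. Extreme value estimates then give the behavior described in Section 3.2.

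The kernel depends on neither $m$ nor $T$, and the example meets the assumptions on the domain, kernel and queries made by Wilson (2024). With exact draws, it would fail with probability at most $\delta$. In the plane, a weaker violation occurs for all hyperparameters.

**Corollary 2.** *Assume A1–A3 with $D=2$, $\gamma>0$ and in-sample candidates. For every Matérn-5/2 kernel there is $a\in(0,1)$ with the following property. For all sufficiently small $\delta_{\rm mod}$, there are $\epsilon,c,m_0>0$, and for every $T$ a deterministic dense query sequence, such that*
$$m_0\le m\le cT\quad\Longrightarrow\quad\mathbb P\big(\tau\le T,\ f^*-f(s_\tau)>\epsilon\big)\ge\delta_{\rm mod}^{\,a}.$$

With $\delta_{\rm mod}=\delta/2$, the risk thus exceeds $\delta$ by an unbounded factor as $\delta\to0$. Next, we show that the linear rate is sharp.

**Proposition 3.** *Assume A1–A3 with fresh features. For every $D$, every Matérn-5/2 kernel, $0<\epsilon<\epsilon'$ and $\eta>0$, there is a constant $C$ such that, for all $\gamma>0$, all $T$ and every policy,*
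$$m\ge C(1+T/\gamma^2)\quad\Longrightarrow\quad\mathbb P\big(\tau\le T,\ f^*-f(s_\tau)>\epsilon'\big)\le\delta+\eta.$$

The zigzag design is adversarial. Our last result shows that, for a rougher kernel and small $\epsilon$, no special design is needed.

**Proposition 4.** *Assume A1–A3 with $D=1$, $k(x,x')=e^{-|x-x'|}$, $\gamma=0$ and in-sample candidates. Fix $m$ and a policy whose queries are almost surely dense, neither depending on $\epsilon$. For every $a>1/2$,*
$$\lim_{\epsilon\to0}\mathbb P\big(\tau<\infty,\ f^*-f(s_\tau)>\epsilon^a\big)=1.$$

This covers Expected Improvement, whose queries are dense for this kernel (Vazquez and Bect, 2010).

## 5 Conclusion

The PRB guarantee does not extend to random Fourier features with a feature count that is independent of the budget. For Matérn-5/2 models in $D\ge2$ with fixed positive noise, the worst-case number of fresh features is $\Theta(T)$, even when constant slack in $\epsilon$ and $\delta$ is allowed.

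Our constants are not explicit, and we report no experiments. We have not shown that common acquisition functions produce harmful designs at fixed $\epsilon$. We also leave aside the error from maximizing draws inexactly.

## A Technical proofs

The argument has four parts.

i. Lemma 5 bounds the roughness of draws uniformly in the data.

ii. Lemmas 6–9 identify the variance that the sampler loses.

iii. Lemma 10 locates the true and simulated maxima.

iv. The results of Section 4 are then proved in order.

We use the inequalities of Slepian, Sudakov–Fernique and Borell–TIS in their standard forms (Adler and Taylor, 2007, Chapter 2). Call a centered process *dominated* if $k$ minus its covariance is positive semidefinite. Through the proof of Corollary 2, we use the units of Section 3 and assume $\gamma>0$.

**Lemma 5.** *Suppose the queries are deterministic and lie in $\mathcal P\times\{0\}$. On $\mathcal P\times[0,1]^{D-2}$, the processes $f$, $\hat f$, $\mu_t$, $\mathbf a_t^\top\mathbf e$ and $\mathbf a_t^\top\hat f(\mathbf X_t)$ have expected $C^{1/2}$ norms bounded independently of $m$, $\gamma$ and the queries.*

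*Proof.* Given its features, $\hat f$ is Gaussian with increments of variance at most $(2/m)\sum_i|\omega_i|^2|x-x'|^2$. Since $\mathbb E|\omega|^2<\infty$, Kolmogorov's criterion gives the bound on any box. The same criterion handles $f$.

The other three processes are dominated, because $\gamma^2\mathbf I$ and $k(\mathbf X_t,\mathbf X_t)$ are both at most $\mathbf\Lambda$. They depend on $x$ only through $(p,q)$ and the distance from $x$ to the plane, so it suffices to treat a box in $\mathbb R^3$. Domination bounds the variances of their derivatives up to order two by those of $f$, which are finite. Their expected squared $H^2$ norms are therefore bounded, and $H^2$ embeds in $C^{1/2}$ in three dimensions. ∎

Let $\mathcal H=H^{7/2}(\mathbb R^2)$ be the reproducing kernel Hilbert space of $k$ in the plane. We write
$$g(x)=\int\mathcal Fg(\omega)e^{i\omega^\top x}d\omega,\qquad\|g\|^2=\int|\mathcal Fg|^2/S,\qquad S(\omega)\propto(1+|\omega|^2)^{-7/2}.$$
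Here $S$ is the spectral density, whose first marginal is $S_1(\xi)=\frac8{3\pi}(1+\xi^2)^{-3}$. Since $\int|\omega|^4S<\infty$, the derivatives of $g$ up to order two are bounded by $C\|g\|$. Weak convergence in $\mathcal H$ thus implies $C^1$ convergence on compact sets.

Put $g^\circ(p)=\partial_qg(p,0)$ and let $\|\cdot\|_2$ be the norm of $L^2[0,L]$. For vectors indexed by $0\le j\le Ln$, let $|\mathbf v|_n^2=n^{-1}\sum_j\mathbf v_j^2$. Taylor's theorem gives
$$(W_ng)_j:=(-1)^jn^3g(z_j)=(-1)^jn^3g(j/n,0)+g^\circ(j/n)+O(n^{-3}\|g\|).\tag{1}$$

**Lemma 6.** *For $\varphi\in C_c^\infty(0,L)$, let $v_n=n^2\sum_j(-1)^j\varphi(j/n)\,k((j/n,0),\cdot)$. With $\beta=1/90$,*
$$\|\mathcal Fv_n\|_{L^1}=O(n^{-3}),\qquad\|v_n\|^2\to\beta\|\varphi\|_2^2,\qquad\max_j|(W_nv_n)_j-\beta\varphi(j/n)|\to0.$$
*In particular, $\|v_n\|_\infty=O(n^{-3})$ and $v_n\rightharpoonup0$.*

*Proof.* Let $\Phi(\xi)=\int\varphi(p)e^{-i\xi p}dp$. Poisson summation gives
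$$\mathcal Fv_n(\xi,\xi')=n^3S(\xi,\xi')\sum_{l\text{ odd}}\Phi(\xi-\pi nl).$$
Set $\Sigma_n(\xi)=n^6\sum_{l\text{ odd}}S_1(\xi+\pi nl)$. Then
$$n^3\|\mathcal Fv_n\|_{L^1}\le\int|\Phi|\Sigma_n,\qquad(-1)^jn^3v_n(j/n,0)=\int\Phi(\xi)e^{i\xi j/n}\Sigma_n(\xi)\,d\xi.$$
Peetre's inequality gives $\Sigma_n(\xi)\le C(1+\xi^2)^3$. Pointwise, $\Sigma_n\to\frac8{3\pi}\sum_{l\text{ odd}}(\pi l)^{-6}=\beta/(2\pi)$. The first integral is therefore bounded. By dominated convergence, the second equals $\beta\varphi(j/n)+o(1)$ uniformly in $j$.

The reproducing property gives
$$\langle v_n,g\rangle=n^{-1}\sum_j\varphi(j/n)(-1)^jn^3g(j/n,0).\tag{2}$$
Taking $g=v_n$ yields the limit of $\|v_n\|^2$. Finally, $v_n$ is even in $q$, so $v_n^\circ=0$ and (1) gives the last limit. ∎

Let $\mathcal V\subset\mathcal H$ consist of the functions that vanish on $Q$ and on the axis. With $\alpha=1/(1+\beta)$, equip $\mathcal V$ with the equivalent inner product
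$$A(g,g')=\langle g,g'\rangle+\alpha\int_0^Lg^\circ g'^\circ.$$
For $x\in\mathcal P$, define $G=G^x\in\mathcal V$ by requiring $A(G,g)=g(x)$ for all $g\in\mathcal V$. Then $\|G\|^2\le G(x)\le\|G\|$, so $\|G\|\le1$. Define the *lost variance*
$$\Delta(x)=\beta\alpha^2\|G^\circ\|_2^2.$$
Neither $G$ nor $\Delta$ depends on $\gamma$. For the zigzag design, write $G_n=G_n^x=k_{t_n}(x,\cdot)$.

**Lemma 7.** *For every $\varphi\in C_c^\infty(0,L)$,*
$$\limsup_n\|G_n-G+v_n\|^2\le\beta(1+\beta)\|\varphi-\alpha G^\circ\|_2^2.\tag{3}$$
*Consequently, $G_n\rightharpoonup G$ and $\|G_n-G\|^2\to\Delta(x)$.*

*Proof.* We follow the corrector method of Cioranescu and Murat (1982). Define
$$A_n(g,g')=\langle g,g'\rangle+\gamma^{-2}\sum_{i\le t_n}g(x_i)g'(x_i).$$
Since $G_n(\mathbf X_{t_n})=\gamma^2\mathbf a_{t_n}(x)$, we have $A_n(G_n,g)=g(x)$ for all $g\in\mathcal H$. In particular, $A_n(G_n,G_n)=G_n(x)\le1$. The zigzag points contribute $(1+o(1))|W_ng|_n^2$ to $A_n(g,g)$.

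We first show that $\limsup G_n(x)\le G(x)$. Pass to a subsequence that attains the limit superior and along which $G_n\rightharpoonup F$. Because $A_n(G_n,G_n)$ is bounded, the averages of $G_n^2$ over the zigzag and over the grid in $Q$ tend to zero. Hence $F\in\mathcal V$.

Apply (1) to $G_n$, multiply by $\varphi(j/n)/n$ and sum. By (2) and $v_n\rightharpoonup0$,
$$\int_0^L\varphi F^\circ=n^{-1}\sum_j\varphi(j/n)(W_nG_n)_j-\langle v_n,G_n-F\rangle+o(1).$$
By Cauchy–Schwarz, the square of the right side is at most
$$(1+\beta)\|\varphi\|_2^2\big(|W_nG_n|_n^2+\|G_n-F\|^2\big)+o(1).$$
Taking the supremum over $\varphi$ gives
$$\alpha\|F^\circ\|_2^2\le\liminf\big(|W_nG_n|_n^2+\|G_n-F\|^2\big).$$
Since $\|G_n\|^2=\|F\|^2+\|G_n-F\|^2+o(1)$, it follows that $A(F,F)\le\lim A_n(G_n,G_n)=F(x)$. Thus $F(x)^2=A(G,F)^2\le G(x)F(x)$, which proves the claim.

Now put $g_n=G-v_n$. By (1) and Lemma 6, $(W_ng_n)_j=(G^\circ-\beta\varphi)(j/n)+o(1)$ uniformly in $j$. The grid in $Q$ contributes $O(n^2\cdot n^{-6})$ to $A_n(g_n,g_n)$. Therefore
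$$A_n(g_n,g_n)\to\|G\|^2+\beta\|\varphi\|_2^2+\|G^\circ-\beta\varphi\|_2^2=G(x)+\beta(1+\beta)\|\varphi-\alpha G^\circ\|_2^2.$$
Inequality (3) follows from
$$\|G_n-g_n\|^2\le A_n(G_n-g_n,G_n-g_n)=G_n(x)-2g_n(x)+A_n(g_n,g_n).$$
The remaining claims follow from Lemma 6 on letting $\varphi\to\alpha G^\circ$ in $L^2$. ∎

**Lemma 8.** *(a) If $Q$ is empty, then $\Delta>0$ off the axis.*

*(b) Let $L'=1$ and $q_0\in(0,1)$. There are $R\ge1$ and $\theta\in(0,1)$, depending only on $q_0$, such that $\Delta(p,q)\ge\theta$ whenever $L_0+R\le p\le L-R$ and $q_0\le|q|\le1$.*

*Proof.* For a smooth, compactly supported, nonzero $\chi\ge0$, let $h\in\mathcal H$ represent the functional $g\mapsto\int\chi g^\circ$. Differentiating the kernel gives
$$h(p,q)=\frac q3\int\chi(p')(1+r)e^{-r}dp',\qquad r=\sqrt{(p-p')^2+q^2}.$$
Thus $h$ vanishes exactly when $q=0$. For (a), take $\chi$ supported in $(0,L)$. Then $h\in\mathcal V$ and $h(x)=A(G,h)=\int_0^L(\chi+\alpha h^\circ)G^\circ$. Hence $G^\circ\ne0$ when $x$ is off the axis.

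For (b), fix a smooth $\chi_0:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one near zero. At $x=(p,q)$, take $\chi=\chi_0(\cdot-p)$ and
$$h_R(p',q')=\chi_0((p'-p)/R)\,h(p',q').$$
Then $h_R\in\mathcal V$, so
$$h(x)=A(G,h_R)=\langle G,h_R-h\rangle+\int_0^L(\chi+\alpha h_R^\circ)G^\circ.$$
We have $|h(x)|\ge c_1q_0$, and $h^\circ$ decays exponentially. Hence $c_1q_0\le\|h_R-h\|+C\|G^\circ\|_2$ with absolute constants $c_1,C>0$. Smooth cutoffs converge in $H^{7/2}$, so $\|h_R-h\|\to0$ as $R\to\infty$. By translation invariance, this norm does not depend on $p$. Choose $R$ to make it at most $c_1q_0/2$. ∎

From here through Corollary 2, abbreviate $\mu_{t_n}$, $\tilde f_{t_n}$ and $\mathbf a_{t_n}$ by $\mu_n$, $\tilde f_n$ and $\mathbf a_n$.

**Lemma 9.** *Let $m,n\to\infty$ with $m/n^6\to0$. Along a subsequence, $(f,\mu_n,\tilde f_n)$ converges in law in $C(\mathcal P)^3$ to a centered Gaussian triple $(f,\mu,\tilde f)$. The processes $\mu$, $\tilde f$ and $\tilde f-\mu$ are dominated, and*
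$$\operatorname{Var}\mu(x)\le\operatorname{Var}\tilde f(x)=1-\Delta(x),$$
$$\operatorname{Var}(f-\mu)(x)=G^x(x),\qquad\operatorname{Var}(\tilde f-\mu)(x)=G^x(x)-\Delta(x).$$
*In particular, $f=\mu=\tilde f$ on $Q$ and on the axis.*

*Proof.* For $g\in\mathcal H$, define
$$Z[g]=\sqrt{2/m}\sum_{j=1}^mw_j\operatorname{Re}\big(e^{ib_j}\,\overline{\mathcal Fg(\omega_j)}/S(\omega_j)\big).$$
This map is linear and satisfies
$$Z[k(x,\cdot)]=\hat f(x),\qquad\mathbb E\,Z[g]Z[g']=\langle g,g'\rangle,\qquad\mathbb E|Z[g]|\le\sqrt{2m}\,\|\mathcal Fg\|_{L^1}.$$
We can therefore write $\tilde f_n$ as a sum of three independent processes:
$$\tilde f_n(x)=\mu_n(x)-\mathbf a_n(x)^\top\mathbf e+Z[G_n^x].$$
By Lemma 6,
$$\mathbb E|Z[G_n-G]|\le\|G_n-G+v_n\|+O(\sqrt m\,n^{-3}).$$
Letting $n\to\infty$ and then $\varphi\to\alpha G^\circ$ in (3) shows that the left side tends to zero. By the central limit theorem, the finite-dimensional laws of $x\mapsto Z[G_n^x]$ converge to those of a Gaussian process with covariance $\langle G^x,G^{x'}\rangle$. Lemma 5 gives tightness. The triple $(f,\mu_n,\mathbf a_n^\top\mathbf e)$ is Gaussian and independent of $Z$, so a jointly Gaussian subsequential limit exists.

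For each $n$,
$$k(x,x')=\operatorname{Cov}(\mu_n(x),\mu_n(x'))+\gamma^2\mathbf a_n(x)^\top\mathbf a_n(x')+\langle G_n^x,G_n^{x'}\rangle.$$
Since $G_n\rightharpoonup G$, it follows that
$$k(x,x')-\operatorname{Cov}(\tilde f(x),\tilde f(x'))=\lim\langle G_n^x-G^x,\,G_n^{x'}-G^{x'}\rangle.$$
This kernel is positive semidefinite with diagonal $\Delta$. The other claims follow because $\tilde f-\mu$ is independent of $\mu$ and $k_{t_n}(x,x)\to G^x(x)$. ∎

**Lemma 10.** *Let $L'=1$ and $\eta'>0$. Independently of $\gamma$, one can choose $L$, $L_0$, compact sets $B,U$ with $\mathcal P=Q\cup B\cup U$, and numbers $\theta\in(0,1)$, $\zeta>0$ and $0<u<u'$, as follows. We have $\mathbb P(\mathcal N(0,1)>\theta u/4)\le\eta'$, and every limit in Lemma 9 satisfies all of*
$$\sup_{\mathcal P}f>u'+\zeta,\qquad\sup_{Q\cup B}f\le u',\qquad\sup_U\mu\le(1-\theta/3)u,$$
$$\sup_Qf>u+\zeta,\qquad\sup_{B\cup U}\max(\mu,\tilde f)\le u$$
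*with probability at least $1-\eta'$.*

*Proof.* We use Piterbarg (1996, Theorem 7.1): there is $c_0>0$ such that, for each fixed rectangle $E$,
$$\mathbb P(\sup\nolimits_Ef>u)\sim c_0|E|\,ue^{-u^2/2}\qquad(u\to\infty).$$
Call $[j,j+1]\times[-1,1]$ a *cell* and put $\psi(u)=2c_0ue^{-u^2/2}$. For fixed $z>0$, let $u_z\sim\sqrt{2\log L}$ solve $L\psi(u_z)=z$. We claim that, for $\rho\in(0,1]$,
$$\limsup_{L\to\infty}\mathbb P\Big(\sup_{[0,\rho L]\times[-1,1]}f\le u_z\Big)\le e^{-\rho z/3}.\tag{4}$$

Let $M=\lceil\log L\rceil$. Form $\lfloor\rho L/(3M)\rfloor$ groups of $M$ cells, with distinct cells at distance at least one and distinct groups at distance at least $M$. Apply Borell–TIS to $f(x)+f(x')$. The probability that two given cells both exceed $u_z$ is then at most $L^{-2/(1+\kappa(1))+o(1)}$. Since $\kappa(1)<1$, Bonferroni's inequality shows that a group exceeds any level $u_z+o(1/u_z)$ with probability $(1+o(1))Mz/L$.

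Let $r=\kappa(M)=L^{-1+o(1)}$. On group $i$, replace $f$ by $\sqrt{1-r}\,f^{(i)}+\sqrt r\,\xi$, with independent copies $f^{(i)}$ and an independent standard normal $\xi$. This preserves variances and increases covariances. By Slepian's inequality, it can only increase the probability of staying below $u_z$. Outside the negligible event $\xi<-L^{1/4}$, staying below $u_z$ forces every $f^{(i)}$ below $u_z+o(1/u_z)$ on its group. Independence now gives (4).

For small $\rho$, apply Lemma 8(b) with $q_0=\rho^3$ and $L_0=\rho L$. Let $U$ be the region described there, and let $B$ be the closure of $\mathcal P\setminus(Q\cup U)$. Set $u=u_{\rho^{-2}}$ and $u'=u_{\rho^{-1/2}}$. The set $B$ is covered by $\lceil L\rceil$ translates of $[0,1]\times[-\rho^3,\rho^3]$ and $O(R)$ cells. Up to $o(1)$ as $L\to\infty$, inequality (4) and union bounds give
$$\mathbb P(\sup\nolimits_Qf\le u)\le e^{-1/(3\rho)},\qquad\mathbb P(\sup\nolimits_{\mathcal P}f\le u')\le e^{-1/(3\sqrt\rho)},$$
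$$\mathbb P(\sup\nolimits_Bf>u)\le\rho,\qquad\mathbb P(\sup\nolimits_Qf>u')\le\sqrt\rho.$$

Let $g$ be $\mu$ or $\tilde f$. By domination, $g+g'$ has the law of $f$ for some independent centered Gaussian process $g'$. At any point selected using $g$, we have $g'\ge0$ with probability at least one half. Hence
$$\mathbb P(\sup\nolimits_Bg>u)\le2\,\mathbb P(\sup\nolimits_Bf>u).$$
On $U$, the variance of $g$ is at most $1-\theta$. Applying Sudakov–Fernique and Borell–TIS cell by cell gives
$$\mathbb P\big(\sup\nolimits_Ug>(1-\theta/3)u\big)\le\lceil L\rceil\exp\Big(-\frac{((1-\theta/3)u-C)^2}{2(1-\theta)}\Big).$$
This tends to zero because $(1-\theta/3)^2>1-\theta$.

All these bounds are uniform over the limits in Lemma 9. Choose $\rho$ small, then $L$ large, and finally $\zeta$ small. The last choice involves only the law of $f$. ∎

**Proof of Proposition 1.** Apply Lemma 10 with $\eta'=\eta\delta_{\rm mod}/10$. Choose $\sigma$ so that $\epsilon'/\sigma\le\zeta/2$, and divide all function values, tolerances $\epsilon,\epsilon'$ and noise by $\sigma$. In these units, $\epsilon\le\epsilon'\le\zeta/2$. Put $\iota=\epsilon/10$.

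Choose lengthscales so that the rescaled domain is $\mathcal P\times[0,\lambda]^{D-2}$, and write $\bar x$ for the projection of $x$ onto $\mathcal P$. By Lemma 5, we can fix $\lambda>0$, independently of $m$ and $n$, so that with probability at least $1-\eta'$,
$$\sup_x|g(x)-g(\bar x)|\le\iota\quad\text{for each }g\in\{f,\mu_n,\tilde f_n\}.\tag{5}$$
The kernel is now fixed. Note that $\hat f$ restricted to the plane is exactly the planar feature approximation.

For large $T$, take the largest $n$ with $t_n\le T$, so that $n^6\asymp T$. Query the zigzag design and continue with any dense sequence. If no constants $c,m_0$ worked, the conclusion would fail along a sequence with $m\to\infty$ and $m/n^6\to0$. Pass to the subsequence from Lemma 9.

By Lemma 10 and the portmanteau theorem, the following open conditions eventually hold together with probability at least $1-2\eta'$:
$$\sup_Q\mu_n>u+\zeta,\qquad\sup_{B\cup U}\max(\mu_n,\tilde f_n)<u+\iota,\qquad\sup_Q|\tilde f_n-\mu_n|<\iota,\tag{6}$$
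$$\sup_{\mathcal P}f>u'+\zeta,\qquad\sup_{Q\cup B}f<u'+\iota,\qquad\sup_U\mu_n<(1-\theta/4)u.\tag{7}$$
By Lemma 5, with probability tending to one some queried point has $\mu_n\ge\sup_Q\mu_n-\iota$. Let $\mathcal E$ be the intersection of this event with (5)–(7). Eventually $\mathbb P(\mathcal E)\ge1-4\eta'$.

*The run stops.* Let $s=s_{t_n}$. On $\mathcal E$, we have $\mu_n(\bar s)\ge\sup_Q\mu_n-2\iota>u+\iota$, so $\bar s\in Q$. By (5) and (6),
$$\tilde f_n(s)\ge\sup_Q\mu_n-4\iota,\qquad\sup\tilde f_n\le\sup_Q\mu_n+2\iota.$$
The simulated regret is thus at most $6\iota<\epsilon$ on $\mathcal E$, so $\mathbb E[1-\tilde\Psi_{t_n}(s)]\le4\eta'$. Markov's inequality and A3 give
$$\mathbb P(\tau>t_n)\le4\eta'/\delta_{\rm mod}+\delta_{\rm est}^{t_n}.$$

*The answer is wrong.* Now let $s=s_{\min(\tau,t_n)}$. This point is determined by $\mathbf y_{t_n}$ and the simulation, so it is independent of $f-\mu_n$. Hence $f(\bar s)\le\mu_n(\bar s)+\theta u/4$ except with probability $\eta'$. Combined with (7), this gives $f(\bar s)<u'+\iota$, whether $\bar s$ lies in $U$ or in $Q\cup B$. By (5) and (7), the true regret exceeds $\zeta-2\iota>\epsilon'$.

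The exceptional probabilities sum to at most $9\eta'/\delta_{\rm mod}+o(1)$, which is eventually below $\eta$. This contradicts the choice of sequence. ∎

**Proof of Corollary 2.** Rescale the given model and use the zigzag design with $Q$ empty. As above, it suffices to argue along a subsequence from Lemma 9. Put
$$V=\max_xG^x(x),\qquad\tilde V=\max_x\big[G^x(x)-\Delta(x)\big].$$
Both functions are variances of continuous Gaussian processes, so the maxima are attained. Let $x_0$ attain the first. Lemma 8(a) gives $\tilde V<V$. Fix $V_1\in(\tilde V,V)$ and $a\in(V_1/V,1)$, and set $\epsilon^2=2V_1\log(1/\delta_{\rm mod})$.

By Lemma 5, there is a constant $K$ with $\mathbb P(\|\mu_n\|_\infty\le K)\ge3/4$. On this event, the simulated regret of every queried point is at most
$$2K+\sup(\tilde f_n-\mu_n)+\max_j|(\tilde f_n-\mu_n)(z_j)|.$$
This expression is independent of the data, and its last term tends to zero in probability. By Borell–TIS and $\tilde V<V_1$, for small $\delta_{\rm mod}$ it eventually exceeds $\epsilon$ with probability at most $\delta_{\rm mod}/4$. By Markov's inequality and A3, the event $\{\tau\le t_n,\ \|\mu_n\|_\infty\le K\}$ eventually has probability at least $1/3$.

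This event is independent of $f-\mu_n$. On it, the true regret is at least
$$(f-\mu_n)(x_0)-\max_j|(f-\mu_n)(z_j)|-2K.$$
The probability that this exceeds $\epsilon$ tends to $\mathbb P(\mathcal N(0,V)>\epsilon+2K)$. As $\delta_{\rm mod}\to0$, that limit is $\delta_{\rm mod}^{V_1/V+o(1)}$, which eventually exceeds $3\delta_{\rm mod}^{\,a}$. ∎

**Proof of Proposition 3.** We use Lindeberg's replacement method. Fix the data at a time $t\le T$, put $N=1+t/\gamma^2$, and suppose $m\ge N$. Constants depend only on $k,\epsilon,\epsilon'$ and $\eta$. Write $\tilde f_t=M+Z_m$, where
$$M=\mu_t-\mathbf a_t^\top\mathbf e,\qquad Z_m=\hat f-m^{-1/2}\sum_iw_ih_i,\qquad h_i(x)=\sigma\sqrt2\,\mathbf a_t(x)^\top\cos(\mathbf X_t\omega_i+b_i).$$
By Matheron's rule, the exact posterior is the law of $M+Z$, where $Z$ is independent of $M$ and centered Gaussian with the covariance of $Z_m$. The process $Z$ is dominated.

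Since $\mathbf a_t^\top\mathbf e$ is dominated, $\gamma|\mathbf a_t(x)|\le\sigma$ and $\gamma|\mathbf a_t(x)-\mathbf a_t(x')|\le C|x-x'|$. Cauchy–Schwarz and domination of $h_i$ then give
$$|h_i(x)|\le C\sqrt N,\qquad\mathbb E\,h_i(x)^2\le C,$$
$$|h_i(x)-h_i(x')|\le C\sqrt N|x-x'|,\qquad\mathbb E|h_i(x)-h_i(x')|^2\le C|x-x'|^2.$$
For $j=2D+2$, Rosenthal's inequality yields
$$\mathbb E\Big|m^{-1/2}\sum_iw_i\big(h_i(x)-h_i(x')\big)\Big|^j\le C\big(1+(N/m)^{j/2-1}\big)|x-x'|^j.$$
By Kolmogorov's criterion and the bound on $\hat f$ from Lemma 5, both $Z_m$ and $Z$ have bounded expected $C^{1/2}$ norms.

Let $\phi:\mathbb R\to[0,1]$ equal one up to $\epsilon$, vanish beyond $\epsilon'$, and be linear in between. The functional
$$\Gamma(z)=\mathbb E_M\,\phi\big(\sup(M+z)-(M+z)(s_t)\big)$$
is $2/(\epsilon'-\epsilon)$-Lipschitz in the supremum norm. Replace $Z_m$ and $Z$ by piecewise constant versions on a fixed fine grid, and mollify the resulting function of finitely many variables. Uniformly in the data, this changes $\mathbb E\Gamma(Z_m)-\mathbb E\Gamma(Z)$ by at most $\eta/2$ and leaves a function with bounded third derivatives.

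At each grid point, each of the $m$ independent summands of $Z_m$ has third absolute moment at most $C\sqrt N\,m^{-3/2}$. Replacing the summands one at a time by Gaussian vectors with the same covariance gives
$$|\mathbb E\Gamma(Z_m)-\mathbb E\Gamma(Z)|\le\eta/2+C\sqrt{N/m}.$$
This is at most $\eta$ once $m/N$ exceeds a constant. In that case, $\tilde\Psi_t(s_t)\ge1-\delta_{\rm mod}$ implies that the regret of $s_t$ exceeds $\epsilon'$ with posterior probability at most $\delta_{\rm mod}+\eta$. Given the data, the simulation is independent of $f$. Summing over the events $\{\tau=t\}$ and adding $\delta_{\rm est}$ for test errors proves the claim. ∎

**Proof of Proposition 4.** By Girsanov's theorem, the law of $f$ is equivalent to that of a scaled Brownian motion with a Gaussian initial value. We may therefore verify the following two almost sure properties for Brownian motion.

First, $f$ has a unique maximizer $x^*\in(0,1)$, and
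$$f^*-f(x)=|x-x^*|^{1/2+o(1)}\qquad(x\to x^*).\tag{8}$$
Indeed, the paths on either side of the maximum are rescaled Brownian meanders (Denisov, 1984). The meander law is equivalent to that of a three-dimensional Bessel process (Imhof, 1984), which is $s^{1/2+o(1)}$ at small times $s$ (Dvoretzky and Erdős, 1951).

Second, let $\rho_t=\operatorname{dist}(x_{t+1},\mathbf X_t\cup\{0,1\})$. For every $b>2$,
$$|x_{t+1}-x^*|\ge\rho_t^{\,b}\quad\text{for all large }t.\tag{9}$$
To see this, condition on the past and on the values of $f$ at $x_{t+1}\pm\rho_t$. The path between these points is a Brownian bridge. For standard Brownian motion on $[0,1]$, the maximizer $s$, maximum $M$ and endpoint $z$ have joint density
$$\frac{M(M-z)}{\pi(s(1-s))^{3/2}}\exp\Big(-\frac{M^2}{2s}-\frac{(M-z)^2}{2(1-s)}\Big),\qquad M\ge\max(0,z)$$
(Karatzas and Shreve, 1991, Section 2.8). By time reversal, take $z\ge0$. For $s\in[1/4,3/4]$, the conditional density of $s$ given $z$ is at most
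$$C\int_0^\infty(z+h)h\,e^{-z^2/6-h^2/2}\,dh,$$
which is bounded in $z$. The inequality in (9) thus fails at time $t$ with conditional probability at most $C\rho_t^{b-1}$. At most $2^j$ queries have $\rho_t>2^{-j}$, so $\sum_t\rho_t^{b-1}$ is bounded by a constant. Borel–Cantelli gives (9). The same density bound shows that $x^*$ is almost surely never queried.

*True regret cannot fall too quickly.* Put $r_t=f^*-f(s_t)$ and $d_t=\operatorname{dist}(x^*,\mathbf X_t)$. Both are positive and decrease to zero, and (8) gives $r_t=d_t^{1/2+o(1)}$. For large $t$, if $d_{t+1}<d_t/2$ then $\rho_t\ge d_t/2$. Hence (9) gives $d_{t+1}\ge d_t^{2+o(1)}$, and so
$$r_{t+1}\ge r_t^{2+o(1)}.\tag{10}$$

*Simulated regret is much smaller.* Choose a finite $K$, depending on $f$ and on any features shared across the run, such that
$$\|f\|_\infty+\|\hat f\|_\infty+\|\hat f'\|_\infty+\|\hat f''\|_\infty\le K\tag{11}$$
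holds for a draw with conditional probability at least $1-\delta_{\rm mod}$. We treat features shared only within a step at the end.

A draw $\tilde f_t$ interpolates the data. The function $g=\tilde f_t-\hat f$ solves $g''=g$ away from the queries and decays at infinity, so $|g|$ peaks at a query. Under (11), we therefore have $|\tilde f_t''|\le K$ between queries and $|\tilde f_t'|\le K$ on the two end intervals. Since $f(0),f(1)<f^*$, the end intervals eventually contain no value of $\tilde f_t$ above $f(s_t)$.

Consider adjacent queries $x'<x''$ at distance $h$. Between them, $\tilde f_t(x)$ exceeds its linear interpolant by at most $K(x-x')(x''-x)/2\le Kh^2/8$. It can therefore exceed $f(s_t)$ only if both endpoints have regret below $r_t+Kh^2/2$. One endpoint is at least $h/2$ from $x^*$, so (8) then gives
$$h^{1/2+o(1)}\le r_t+Kh^2/2.$$
The largest gap tends to zero, so this forces $h\le r_t^{2-o(1)}$. Every draw satisfying (11) thus has simulated regret at most $r_t^{4-o(1)}$.

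*Combining the bounds.* Choose $b>2$ and $b'<4$ with $b'>0$ and $b/b'<a$. Let $t_\epsilon$ be the first time at which $r_t\le\epsilon^{1/b'}$. Almost surely, $t_\epsilon\to\infty$ as $\epsilon\to0$. For all sufficiently small $\epsilon$, the preceding bound gives $\tilde\Psi_{t_\epsilon}(s_{t_\epsilon})\ge1-\delta_{\rm mod}$, while (10) gives
$$r_{t_\epsilon}\ge r_{t_\epsilon-1}^{\,b}>\epsilon^{b/b'}>\epsilon^a.$$
The probability of any test error from time $t$ onward is at most $\sum_{t'\ge t}\delta_{\rm est}^{t'}$, which tends to zero. With probability tending to one, we therefore have $\tau\le t_\epsilon$ and $r_\tau\ge r_{t_\epsilon}>\epsilon^a$.

Finally, suppose that shared features are resampled at each step. Since $t_\epsilon$ is independent of the simulation, the features at that step have the original feature law and are independent of $f$. For a large deterministic $K$, a draw at that step then satisfies (11) with conditional probability at least $1-\delta_{\rm mod}$, outside an event whose probability is arbitrarily small uniformly in $\epsilon$. The same argument applies on letting $\epsilon\to0$ and then $K\to\infty$. ∎
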